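# Regularization Parameter Selection via Comparison With the Full Model: Short Proofs for the Generalized Information Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li, and Tsai (2010) studied the choice of the regularization parameter in nonconcave penalized likelihood by a generalized information criterion with complexity weight $\kappa_n$. We give short proofs of their two theorems by comparing the selected fit with the unpenalized full-model fit. In a regular canonical generalized linear model of fixed dimension with an irrelevant predictor, a bounded $\kappa_n$ overfits with probability bounded away from zero. If $\kappa_n\to\infty$ and $\kappa_n/n\to0$, the true model is selected consistently. This requires a penalty with a flat tail that, at some point of a shrinking search range, is steep near the origin and yields a consistent local maximizer. The proof fits no submodel and uses neither Wilks' theorem nor an oracle theorem. For linear regression under their conditions, which include a summability condition over all subsets, every bounded $\kappa_n$ is asymptotically loss efficient.

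KEY WORDS: Concavity; Generalized linear model; Loss efficiency; Selection consistency; Smoothly clipped absolute deviation.

## 1. INTRODUCTION

Penalties such as SCAD (Fan and Li 2001) and MCP (Zhang 2010) produce a path of sparse estimates, from which one must be chosen. For SCAD-penalized least squares, Wang, Li, and Tsai (2007) proved that BIC chooses consistently. Zhang, Li, and Tsai (2010), hereafter ZLT, treated generalized linear models and a generalized information criterion (GIC). Their main result, Theorem 1, separates the weights that overfit from those that are consistent. Their Theorem 2 establishes the loss efficiency of AIC-type selectors in linear regression.

ZLT prove consistency by bounding the criterion from below by that of a refitted submodel. Underfitted submodels are excluded by an assumption on their limiting deviances, and overfitted ones by Wilks' theorem. A good point on the path comes from the oracle theorems of Fan and Li (2001). Fan and Tang (2013) extended this plan to high dimensions. Kim and Jeon (2016) and Mendes and Pinto (2023) used quadratic lower bounds on the loss, again for criteria evaluated on refitted submodels. For efficiency, ZLT and Flynn, Hurvich, and Simonoff (2013) follow Li (1987) and show that the criterion tracks the loss uniformly.

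We use only the fact that the selected value scores no worse than $\lambda=0$ and one other value $\lambda_n$. The comparison with $\lambda=0$ keeps the selected estimate close to the full-model estimate. This excludes underfitting, shows that bounded weights overfit, and, after a count of subsets, gives efficiency. The comparison with $\lambda_n$ bounds the size of the selected model, and one tangent inequality gives what is needed at $\lambda_n$. The proof of Theorem 1 rests on concavity, Taylor's theorem, the law of large numbers, and the central limit theorem.

Several ingredients have precedents. Wang and Leng (2007) built a BIC-type selector from a quadratic form centered at the full-model estimate. Extending a local bound by convexity is standard (Hjort and Pollard 1993). Loh and Wainwright (2015) tested the stationarity condition against the estimation error, as our Lemma 2 does, and Xiong, Dai, and Qian (2011) obtained an oracle property for consistent fixed points in penalized least squares. Our contribution is the short route from these ideas to ZLT's theorems, together with the counting argument in Lemma 3.

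Section 2 fixes notation and records the two comparisons. Sections 3 and 4 state the consistency and efficiency theorems, and Section 5 discusses their scope. Appendices A and B contain the proofs. Appendix C covers other readings of ZLT's statement and is not needed for those proofs.

## 2. PENALIZED LIKELIHOOD AND THE SELECTOR

### 2.1 Estimators and Penalty Conditions

Let $\ell(\beta)$, $\beta\in\mathbb R^d$, be a concave log-likelihood or negative loss, with maximizer $\tilde\beta$. For $\lambda\in[0,\lambda_{\max}]$, let $\hat\beta_\lambda$ be a local or global maximizer of

$$Q_\lambda(\beta)=\ell(\beta)-n\sum_{j=1}^d p_\lambda(|\beta_j|). \tag{1}$$

As usual, $p_\lambda$ is continuous and nondecreasing on $[0,\infty)$ and differentiable on $(0,\infty)$, with $p_\lambda(0)=0$ and $p_0\equiv0$. Thus $\hat\beta_0=\tilde\beta$, and

$$\partial_j\ell(\hat\beta_\lambda)=n\,p'_\lambda(|\hat\beta_{\lambda j}|)\operatorname{sgn}(\hat\beta_{\lambda j})\quad\text{whenever }\hat\beta_{\lambda j}\ne0. \tag{2}$$

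The following conditions, numbered as in ZLT, are needed only for Theorem 1(B).

- **(C1)** $\lambda_{\max}\to0$ as $n\to\infty$.
- **(C2)** For some constant $m$, $p'_\lambda(\zeta)=0$ whenever $\zeta>m\lambda$.
- **(C3)** There is a nonrandom sequence $\lambda_n\in[0,\lambda_{\max}]$ such that, for every $K>0$,
$$\inf_{0<\zeta\le K/\sqrt n}\sqrt n\,p'_{\lambda_n}(\zeta)\to\infty .$$

For SCAD and MCP, (C2) holds, and (C3) holds whenever $\sqrt n\lambda_n\to\infty$. Remark 1 compares (C3) with the form printed in ZLT.

### 2.2 Generalized Information Criterion

A model is any subset $\alpha$ of $\bar\alpha=\{1,\dots,d\}$, and $d_\alpha$ is its size. Write $\alpha_\lambda$ for the support of $\hat\beta_\lambda$. Given $\kappa_n\ge0$ and a measure of fit $G$ minimized at $\tilde\beta$, let $\hat\lambda$ be any minimizer over $[0,\lambda_{\max}]$ of

$$\mathrm{GIC}_{\kappa_n}(\lambda)=n^{-1}\{G(\hat\beta_\lambda)+\kappa_n d_{\alpha_\lambda}\}.$$

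Abbreviate $\hat\beta=\hat\beta_{\hat\lambda}$ and $\hat\alpha=\alpha_{\hat\lambda}$, and put $\Delta(\beta)=G(\beta)-G(\tilde\beta)\ge0$. By the definition of $\hat\lambda$,

$$\Delta(\hat\beta)+\kappa_n d_{\hat\alpha}\le\Delta(\hat\beta_\lambda)+\kappa_n d_{\alpha_\lambda}\quad\text{for every }\lambda. \tag{3}$$

Taking $\lambda=0$ gives

$$\Delta(\hat\beta)\le\kappa_n(d-d_{\hat\alpha}). \tag{4}$$

## 3. CONSISTENCY

Let $d$ be fixed, and let $(x_i,y_i)$ be iid observations from a generalized linear model with canonical link. Up to a constant,

$$\ell(\beta)=\sum_{i=1}^n\{y_ix_i^T\beta-b(x_i^T\beta)\}/a(\phi),$$

which is concave because $b$ is convex. The fit $G$ is the scaled deviance, so $\Delta(\beta)=2\{\ell(\tilde\beta)-\ell(\beta)\}$. The true parameter $\beta_0$ has support $\alpha_0$. Define

$$\Omega_-=\{\lambda:\alpha_\lambda\not\supseteq\alpha_0\},\qquad\Omega_+=\{\lambda:\alpha_\lambda\supsetneq\alpha_0\}.$$

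Of the regularity conditions (A)–(C) of Fan and Li (2001), which ZLT assume, we use the following part.

- **(R)** At $\beta_0$, the score of one observation has mean zero and a finite positive definite covariance $I_0$, equal to the expected negative Hessian. On a neighborhood of $\beta_0$, the third derivatives of the log density exist and are bounded by an integrable function.

**Theorem 1.** *Assume (R).*

*(A) If $\kappa_n<M$ for a constant $M$, then $P(\hat\lambda\in\Omega_-)\to0$. If also $\alpha_0\ne\bar\alpha$, then $\liminf_n P(\hat\lambda\in\Omega_+)>0$.*

*(B) Suppose that (C1)–(C3) hold and that $\hat\beta_{\lambda_n}$ is consistent. If $\kappa_n\to\infty$ and $\kappa_n/n\to0$, then $P(\alpha_{\hat\lambda}=\alpha_0)\to1$.*

*Under (C1) and (C2), a consistent local maximizer of $Q_{\lambda_n}$ exists. Every global maximizer is consistent if $p_{\lambda_n}(|\beta_{0j}|)\to0$ for all $j$.*

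Appendix A gives the proof. ZLT's condition (C4) on limiting deviances is not needed, and their requirement $\kappa_n/\sqrt n\to0$ is relaxed to $\kappa_n/n\to0$. For SCAD and MCP, $p_\lambda\le m\lambda^2$. Part (B) therefore applies to their global maximizers whenever $\lambda_{\max}\to0$ and $\sqrt n\lambda_{\max}\to\infty$.

*Remark 1.* Theorem 1 makes explicit three things that ZLT's proof uses. Overfitting requires $\alpha_0\ne\bar\alpha$. The search range must contain $\lambda_n$, for which they take $\kappa_n/\sqrt n$. The estimate at $\lambda_n$ must be consistent, and they take the root-$n$ consistent local maximizer of Fan and Li (2001).

In addition, ZLT print (C3) as an iterated limit,

$$\liminf_{n\to\infty}\ \liminf_{\zeta\downarrow0}\sqrt n\,p'_{\lambda_n}(\zeta)=\infty. \tag{5}$$

The sparsity lemma of Fan and Li on which they rely applies the bound throughout $0<\zeta\le K/\sqrt n$, which is how we have stated it. Proposition 1 in Appendix C settles the weaker form (5). Under (5), part (B) still holds for the local maximizer used in ZLT's proof, but it can fail for the global maximizer.

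*Remark 2.* In part (B), the proof shows that $\hat\beta$ is consistent. By (C1), (C2), and (2), its scores on $\alpha_0$ vanish with probability tending to 1. It then equals the maximum likelihood estimator of the true model, which is the oracle property.

*Remark 3.* Replacing $a(\phi)$ by a consistent estimate multiplies $\kappa_n$ and $p_\lambda$ by a random factor that tends to 1 in probability. The proof is unchanged, with $2M$ in place of $M$. Like ZLT, we measure degrees of freedom by $d_{\alpha_\lambda}$. Proposition 2 covers the trace formula that they mention as an alternative.

## 4. EFFICIENCY

Now let $y=\mu+\epsilon$, where the errors are iid with mean 0 and variance $\sigma^2>0$. The $n\times d$ design $X$ is nonrandom, and $d$ may grow with $n$. Take $\ell(\beta)=-\|y-X\beta\|^2$ and $G(\beta)=\|y-X\beta\|^2/\sigma^2$, which gives ZLT's estimator and selector. The loss is $L(\lambda)=\|\mu-X\hat\beta_\lambda\|^2/n$.

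Let $H_\alpha$ be the projection onto the columns $X_\alpha$, let $H=H_{\bar\alpha}$, and put

$$r_\alpha=E\|\mu-H_\alpha y\|^2=\|\mu-H_\alpha\mu\|^2+\sigma^2d_\alpha .$$

Let $g_\lambda$ be the vector with entries $p'_\lambda(|\hat\beta_{\lambda j}|)\operatorname{sgn}(\hat\beta_{\lambda j})$, $j\in\alpha_\lambda$. In this notation, ZLT's conditions are as follows.

- **(C5)** The eigenvalues of $X^TX/n$ are at least $1/C$, for a constant $C>0$.
- **(C6)** $E\epsilon_1^{4q}<\infty$ for a positive integer $q$.
- **(C7)** $\sum_{\alpha\subseteq\bar\alpha}r_\alpha^{-q}\to0$.
- **(C8)** $\sup_\lambda n\|g_\lambda\|^2/r_{\alpha_\lambda}\to0$ in probability.

**Theorem 2.** *Assume (C5)–(C8), and let $\kappa_n\ge0$ be bounded in probability, possibly depending on the data. Then $L(\hat\lambda)/\inf_{\lambda}L(\lambda)\to1$ in probability.*

Appendix B gives the proof. The case $\kappa_n\to2$ is ZLT's Theorem 2. Their Corollary 1, in which $\sigma^2$ is replaced by a consistent estimate $\tilde\sigma^2$, follows by using the weight $\kappa_n\tilde\sigma^2/\sigma^2$.

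*Remark 4.* The sum in (C7) runs over all $2^d$ subsets, as in ZLT's Definition 1. Flynn, Hurvich, and Simonoff (2013) pointed out that this is restrictive. Our proof shows that, under these conditions, the full model is itself asymptotically loss efficient. This is why the value 2 plays no role.

## 5. DISCUSSION

Both theorems come from inequality (4), which limits how far the selector can move from the full-model fit. Theorem 1 uses concavity and fixed dimension, so it does not replace the high-dimensional results cited in Section 1. The proof of Theorem 2 uses all subsets and does not carry over to a short list of nested models. We have not treated the Kullback–Leibler efficiency result in ZLT's supplement.

## APPENDIX A: PROOF OF THEOREM 1

Lemma 1 concerns only the full model, and Lemma 2 only the value $\lambda_n$. In Appendices A and C, statements about random quantities hold with probability tending to 1.

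**Lemma 1.** *Under (R), $\tilde\beta$ exists, $\sqrt n(\tilde\beta-\beta_0)\to N(0,I_0^{-1})$ in law, and $\Delta(\beta_0)=O_P(1)$. There are constants $c,\rho>0$ such that*

$$\Delta(\beta)\ge cn\min(\|\beta-\tilde\beta\|,\rho)^2\quad\text{for all }\beta. \tag{A.1}$$

*If random vectors $\beta_n$ satisfy $\Delta(\beta_n)=O_P(1)$, then $\beta_n-\beta_0=O_P(n^{-1/2})$ and $\nabla\ell(\beta_n)=O_P(\sqrt n)$.*

*Proof.* Put $J(\beta)=-\nabla^2\ell(\beta)/n$. By (R) and the law of large numbers, there is a constant $B$ such that, uniformly near $\beta_0$,

$$\|J(\beta)-I_0\|\le o_P(1)+B\|\beta-\beta_0\|.$$

For small $\rho$, the eigenvalues of $J(\beta)$ therefore lie in a fixed interval $[c,c']\subset(0,\infty)$ whenever $\|\beta-\beta_0\|\le2\rho$.

The score $S=\nabla\ell(\beta_0)$ satisfies $S/\sqrt n\to N(0,I_0)$. On the sphere $\|\beta-\beta_0\|=\rho$, we thus have $\ell(\beta)-\ell(\beta_0)\le\rho\|S\|-cn\rho^2/2<0$. So the concave function $\ell$ attains its maximum at a point $\tilde\beta$ inside the sphere.

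Write $S=n\bar J(\tilde\beta-\beta_0)$, where $\bar J$ is the average of $J$ over the segment from $\beta_0$ to $\tilde\beta$. This gives $\tilde\beta-\beta_0=O_P(n^{-1/2})$, hence $\bar J\to I_0$ in probability, and hence the normal limit. By concavity, $\Delta(\beta_0)\le2S^T(\tilde\beta-\beta_0)=O_P(1)$.

For $\|\beta-\tilde\beta\|\le\rho$, Taylor's theorem at $\tilde\beta$ gives (A.1) and $\|\nabla\ell(\beta)\|\le c'n\|\beta-\tilde\beta\|$. The convex function $\Delta$ is nondecreasing along rays from its minimizer $\tilde\beta$, so (A.1) holds everywhere. These two bounds imply the last assertion. ∎

**Lemma 2.** *Under (R) and (C1)–(C3), any consistent local maximizer $\check\beta$ of $Q_{\lambda_n}$ satisfies $\Delta(\check\beta)=O_P(1)$ and $\check\beta_j=0$ for all $j\notin\alpha_0$.*

*Proof.* For $j\in\alpha_0$, consistency and (C1) give $|\check\beta_j|>m\lambda_n$, so $\partial_j\ell(\check\beta)=0$ by (2) and (C2). Concavity and (2) then yield

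$$\ell(\check\beta)-\ell(\beta_0)\ \ge\ \nabla\ell(\check\beta)^T(\check\beta-\beta_0)\ =\ n\sum_{j\notin\alpha_0,\ \check\beta_j\ne0}p'_{\lambda_n}(|\check\beta_j|)\,|\check\beta_j|\ \ge\ 0 .$$

Hence $\Delta(\check\beta)\le\Delta(\beta_0)=O_P(1)$.

Fix $\eta>0$. By Lemma 1 there is a $K$ such that, for large $n$ and with probability at least $1-\eta$, both $\|\check\beta-\beta_0\|\le K/\sqrt n$ and $\|\nabla\ell(\check\beta)\|\le K\sqrt n$. On this event, a nonzero $\check\beta_j$ with $j\notin\alpha_0$ would give, by (2), a point $\zeta\in(0,K/\sqrt n]$ with $\sqrt n\,p'_{\lambda_n}(\zeta)\le K$. Condition (C3) excludes this for large $n$. ∎

### Proof of Theorem 1

In both parts $\kappa_n=o(n)$, so (4) and (A.1) give $n\|\hat\beta-\tilde\beta\|^2\le\kappa_nd/c$. Consequently,

$$j\in\hat\alpha\quad\text{whenever}\quad n\tilde\beta_j^2>\kappa_nd/c. \tag{A.2}$$

For $j\in\alpha_0$ this inequality holds, because $\tilde\beta_j\to\beta_{0j}\ne0$ in probability. Thus $\hat\alpha\supseteq\alpha_0$, that is, $P(\hat\lambda\in\Omega_-)\to0$.

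(A) Choose $j\notin\alpha_0$. Then $\sqrt n\tilde\beta_j$ converges in law to a nondegenerate normal variable $Z$, and (A.2) gives

$$\liminf_nP(\hat\lambda\in\Omega_+)\ge P(Z^2>Md/c)>0 .$$

(B) By (3) at $\lambda_n$ and Lemma 2,

$$d_{\hat\alpha}\le d_{\alpha_0}+\Delta(\hat\beta_{\lambda_n})/\kappa_n=d_{\alpha_0}+o_P(1).$$

Model sizes are integers and $\hat\alpha\supseteq\alpha_0$, so $\hat\alpha=\alpha_0$.

It remains to check the two assertions about maximizers. Take a closed ball around $\beta_0$ whose radius is smaller than $\rho$ and than every nonzero $|\beta_{0j}|$. For large $n$, (C1) and (C2) show that $\beta_0$ minimizes the penalty on this ball. A maximizer of $Q_{\lambda_n}$ over the ball therefore has $\Delta\le\Delta(\beta_0)$. By Lemma 1 it is consistent, hence interior, and so it is a local maximizer.

A global maximizer has $\Delta\le\Delta(\beta_0)+2n\sum_jp_{\lambda_n}(|\beta_{0j}|)$. Under the stated condition this is $o_P(n)$, and (A.1) gives consistency. ∎

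## APPENDIX B: PROOF OF THEOREM 2

We use one outside result, the moment inequality of Whittle (1960, Theorem 2). Under (C6), there is a constant $B$, depending only on $q$ and the error distribution, such that every nonrandom matrix $A$ satisfies

$$E|\epsilon^TA\epsilon-\sigma^2\operatorname{tr}A|^{2q}\le B\{\operatorname{tr}(A^TA)\}^q.$$

Part (i) of the next lemma is due to Li (1987), and we include its proof.

**Lemma 3.** *Under (C6) and (C7), uniformly in $\alpha$,*

*(i) $\|\mu-H_\alpha y\|^2=r_\alpha\{1+o_P(1)\}$;*

*(ii) $d-d_\alpha=o(r_\alpha)$.*

*Proof.* (i) We have $\|\mu-H_\alpha y\|^2-r_\alpha=\epsilon^TH_\alpha\epsilon-\sigma^2d_\alpha$ and $d_\alpha\le r_\alpha/\sigma^2$. Whittle's inequality gives

$$E\max_\alpha\left|\frac{\|\mu-H_\alpha y\|^2}{r_\alpha}-1\right|^{2q}\le B\sigma^{-2q}\sum_\alpha r_\alpha^{-q}\to0 .$$

(ii) Put $k=d-d_\alpha$. Each of the $2^k$ models $\alpha'\supseteq\alpha$ has $r_{\alpha'}\le r_\alpha+\sigma^2k$. Once the sum in (C7) is at most 1, it follows that $2^k\le(r_\alpha+\sigma^2k)^q$.

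Fix $\delta>0$. If $k>\delta r_\alpha$, then $2^k\le(\delta^{-1}+\sigma^2)^qk^q$. This bounds $k$, and hence $r_\alpha$, by a constant. That is impossible for large $n$, because (C7) forces $\min_\alpha r_\alpha\to\infty$. ∎

### Proof of Theorem 2

With $\alpha=\alpha_\lambda$, equation (2) reads $2X_\alpha^T(y-X\hat\beta_\lambda)=ng_\lambda$. By (C5),

$$\|H_\alpha y-X\hat\beta_\lambda\|^2=\tfrac14n^2g_\lambda^T(X_\alpha^TX_\alpha)^{-1}g_\lambda\le Cn\|g_\lambda\|^2/4 .$$

Condition (C8), Lemma 3(i), and the triangle inequality now give

$$nL(\lambda)=r_{\alpha_\lambda}\{1+o_P(1)\}\quad\text{uniformly in }\lambda. \tag{B.1}$$

Since $X\hat\beta_0=Hy$, Lemma 3(i) also gives $nL(0)=r_{\bar\alpha}\{1+o_P(1)\}$. By Lemma 3(ii), $r_{\bar\alpha}\le r_\alpha+\sigma^2(d-d_\alpha)=r_\alpha\{1+o(1)\}$ uniformly in $\alpha$. Therefore

$$L(0)\le\{1+o_P(1)\}\inf_\lambda L(\lambda). \tag{B.2}$$

Here $\Delta(\beta)=\|X\beta-Hy\|^2/\sigma^2$. Thus (4), Lemma 3(ii), and (B.1) give

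$$\|X\hat\beta-Hy\|^2\le\kappa_n\sigma^2(d-d_{\hat\alpha})=o_P(1)\,nL(\hat\lambda).$$

The triangle inequality yields $L(\hat\lambda)^{1/2}\le L(0)^{1/2}+o_P(1)L(\hat\lambda)^{1/2}$. Together with (B.2), this proves the theorem. ∎

## APPENDIX C: TWO VARIANTS OF THEOREM 1

**Proposition 1.** *Assume (R), (C1), and (C2), and replace (C3) by (5) for some $\lambda_n\in[0,\lambda_{\max}]$.*

*(i) The maximizer $\beta^\circ$ of $\ell$ over vectors supported in $\alpha_0$ is a local maximizer of $Q_{\lambda_n}$. Theorem 1(B) holds when $\hat\beta_{\lambda_n}=\beta^\circ$.*

*(ii) For some penalty meeting these conditions, the path of global maximizers contains only the full model, with probability tending to 1.*

*Proof.* (i) By (A.1), the set $\{\ell\ge\ell(\beta_0)\}$ is compact, so $\beta^\circ$ exists. Since $\Delta(\beta^\circ)\le\Delta(\beta_0)$, Lemma 1 shows that $\beta^\circ$ is consistent and $\nabla\ell(\beta^\circ)=O_P(\sqrt n)$. Its scores on $\alpha_0$ vanish. For all sufficiently small $u$, concavity and (C2) give

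$$Q_{\lambda_n}(\beta^\circ+u)-Q_{\lambda_n}(\beta^\circ)\le\sum_{j\notin\alpha_0}\{\partial_j\ell(\beta^\circ)u_j-np_{\lambda_n}(|u_j|)\}\le0.$$

The last step holds because (5) makes $n\liminf_{\zeta\downarrow0}p'_{\lambda_n}(\zeta)$ exceed $\|\nabla\ell(\beta^\circ)\|$. So $\beta^\circ$ is a local maximizer satisfying the conclusion of Lemma 2, and the proof of (B) applies.

(ii) Take $\lambda_{\max}=n^{-1/4}$ and $p'_\lambda(\zeta)=(1-\zeta/\lambda^5)_+$ for $\lambda>0$. Then (C1) and (C2) hold, and (5) holds for every positive sequence $\lambda_n$. Since $p_\lambda\le\lambda^5/2$, comparison with $\tilde\beta$ gives $\Delta(\hat\beta_\lambda)\le dn^{-1/4}$ for all $\lambda$. By (A.1), $\sup_\lambda\|\hat\beta_\lambda-\tilde\beta\|=o_P(n^{-1/2})$. By the normal limit of $\tilde\beta$, no $\hat\beta_\lambda$ has a zero coordinate. ∎

The trace formula for the degrees of freedom is $df_L(\lambda)=\operatorname{tr}\{(J+\Sigma)^{-1}J\}$. Here $J$ is the $\alpha_\lambda$ block of $J(\hat\beta_\lambda)$, and $\Sigma$ is diagonal with entries $s_j=p'_\lambda(|\hat\beta_{\lambda j}|)/|\hat\beta_{\lambda j}|$, $j\in\alpha_\lambda$.

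**Proposition 2.** *Theorem 1 remains true when $df_L(\lambda)$ replaces $d_{\alpha_\lambda}$ in the criterion.*

*Proof.* Since $0\le df_L(\lambda)\le d_{\alpha_\lambda}$, we still have $\Delta(\hat\beta)\le\kappa_nd$. This gives part (A), the consistency of $\hat\beta$, and $\hat\alpha\supseteq\alpha_0$, as before.

For (B), put $\check\beta=\hat\beta_{\lambda_n}$ and $F=\hat\alpha\setminus\alpha_0$. At $\hat\lambda$, the eigenvalues of $J$ are at least $c$, and $s_j=0$ on $\alpha_0$ by (C1) and (C2). Hence

$$df_L(\hat\lambda)=d_{\hat\alpha}-\operatorname{tr}\{(J+\Sigma)^{-1}\Sigma\}\ge d_{\alpha_0}+\sum_{j\in F}\frac c{c+s_j}.$$

Lemma 2 gives $df_L(\lambda_n)\le d_{\alpha_0}$, and the scores of $\check\beta$ vanish on $\alpha_0$. Comparison with $\lambda_n$, followed by concavity, yields

$$\kappa_n\sum_{j\in F}\frac{c}{c+s_j}\le\Delta(\check\beta)-\Delta(\hat\beta)\le2\|\nabla\ell(\check\beta)\|\sum_{j\in F}|\hat\beta_j|.$$

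In particular, $\Delta(\hat\beta)\le\Delta(\check\beta)=O_P(1)$. By (2) and Lemma 1, for $j\in F$,

$$(c+s_j)|\hat\beta_j|=c|\hat\beta_j|+|\partial_j\ell(\hat\beta)|/n\le U_n/\sqrt n,$$

where $U_n=O_P(1)$. If $F$ is nonempty, the last two displays force $c\kappa_n\le2U_n\|\nabla\ell(\check\beta)\|/\sqrt n=O_P(1)$. Since $\kappa_n\to\infty$, this has probability tending to 0. ∎
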